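# On minimax nonparametric adaptive control with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive stabilization of a functional autoregression whose output is measured with additive noise. The unknown nonlinearity has Hölder smoothness $s$, and the regret is taken against the best output-feedback controller that knows the plant.

For a sufficiently accurate sensor whose noise has degree of ill-posedness $\beta$, we prove that the minimax regret over $n$ steps is $n^{1/(2s+2\beta+1)+o(1)}$. It is attained without probing and without knowledge of $s$. Thus ill-posedness, which slows down identification, acts in the control problem as extra smoothness. This formula suggests the exponent zero for Gaussian measurement noise. We prove that for $s<1$ the exponent is in fact $1/2$, for all sufficiently small positive noise variances.

**Keywords:** adaptive control, information bounds, partial observation, deconvolution, dual control.

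## 1 Introduction

The information approach to adaptive control, due to Nemirovskii and Tsypkin [12], asks for a lower bound valid for all strategies and for an algorithm that attains it. Juditsky and Nazin [7], [8] carried out this program for a functional autoregression with a Hölder nonlinearity. They found that the cumulative stabilization error has order $n^{1/(2s+1)}$, and that certainty equivalence attains this order up to a logarithm. Their controller sees the output exactly. The ideal control then cancels the nonlinearity, and the control loss equals an estimation error.

Measurement noise destroys this equality. Recovering the nonlinearity becomes a deconvolution problem. The ideal controller solves a dynamic program on a space of measures, and its actions affect its own future uncertainty, in the manner described by Feldbaum [5]. Moreover, data collected in normal operation need not determine this controller. It is therefore unclear what the information bound should be, and whether a regulator can still tune itself.

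The closest earlier work is of two kinds. In statistics, Fan and Truong [4] obtained the deconvolution rates for regression with errors in variables. Carroll, Delaigle and Hall [2] studied prediction in such models, which can be much faster. In control, partial observation has been treated mainly for linear systems [9], [11], [18] and finite models [6]. For linear systems it is well understood that a loss of closed-loop identifiability can force regret $\sqrt n$ [3], [13], [18]. The recent nonlinear results [10], [16] concern parametric plants with observed state. To our knowledge, no minimax exponent has been determined for a nonparametric plant observed in noise.

We obtain the following exponents for sufficiently accurate sensors. The first row is the result of [7], [8].

| Measurement noise | Exponent of the minimax regret |
|---|---|
| none | $1/(2s+1)$ |
| uniform | $1/(2s+3)$ |
| Laplace | $1/(2s+5)$ |
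| ill-posed of degree $\beta$ | $1/(2s+2\beta+1)$ |
| Gaussian, $0<s<1$ | $1/2$ |

For finite $\beta$, we show that everything which matters to the ideal controller is visible in the law of the next two measurements. For Gaussian noise this fails, although the input gain is known and the input is not penalized. The cause is the complex zeros of the predictive density.

## 2 The problem of adaptive stabilization

Consider the scalar plant and sensor

$$y_t=-g(y_{t-1})+u_{t-1}+e_t,\qquad z_t=y_t+\xi_t,\qquad t\ge1,\qquad y_0=0. \tag{1}$$

All the variables $e_t,\xi_t$ are independent. The $e_t$ are standard Gaussian, and the $\xi_t$ have a known law $p$. Other variances of $e_t$ are covered by scaling.

**Definition 1** *A control strategy $U$ specifies each $u_t$ as a Borel function of $z_1,\dots,z_t$ and of an independent randomization.*

We use the criterion of [8]:

$$J_n(g,U)=\sum_{t=1}^nE_{g,U}(y_t-e_t)^2=\sum_{t=1}^n(E_{g,U}\,y_t^2-1).$$

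In general it cannot be made zero even when $g$ is known, so we subtract its smallest value.

**Definition 2** *The regret of $U$ and the minimax regret over a class $\mathcal F$ are*

$$\mathcal R_n(g,U)=J_n(g,U)-\inf_{U'}J_n(g,U'),\qquad \mathcal R_n(\mathcal F)=\inf_U\sup_{g\in\mathcal F}\mathcal R_n(g,U). \tag{2}$$

The competitor $U'$ may depend on $g$ and may have unlimited memory.

## 3 Lower information bounds

**Assumption 1.** The class $\mathcal F=\mathcal F(s,L,R)$, with $s,L,R>0$, consists of the functions such that $|g|\le R$ and $|g^{(k)}(y)-g^{(k)}(y')|\le L|y-y'|^{s-k}$, where $k=\lceil s\rceil-1$.

Write $\|\cdot\|_{(\alpha)}$ for the norm of the Sobolev space $H^\alpha(\mathbf R)$.

**Assumption 2.** The noise $\xi$ has moments of all orders, and for some $\beta\ge0$ and $C<\infty$:

(a) $\|F\|_{(-\beta)}\le CT^C\|p*F\|_{(0)}$ for all $T\ge1$ and all $F\in L^2$ supported in $[-T,T]$;

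(b) there is an integer-valued variable $\iota$, jointly distributed with $\xi$, such that $|\xi-\iota|\le C$ and
$$E\,|E(e^{i\omega\xi}\mid\iota)|^2\le C(1+|\omega|)^{-2\beta},\qquad\omega\in\mathbf R .$$

This is a localized form of the usual condition $|\hat p(\omega)|\asymp(1+|\omega|)^{-\beta}$. Part (a) follows from the lower half of that condition. It also holds for uniform noise with $\beta=1$, because the primitive of $F$ is recovered by summing $O(T)$ shifts of $p*F$.

For bounded noise, take $\iota=0$ in (b). In general, fix a smooth partition of unity $\chi_i=\chi(\cdot-i)$ with $\chi\ge0$ supported in $[-1,1]$, and let $P(\iota=i\mid\xi)=\chi_i(\xi)$. The left side of (b) becomes $\sum_i|\widehat{\chi_ip}(\omega)|^2/p(\chi_i)$. In this way Assumption 2 is verified for $\xi=0$ ($\beta=0$), uniform noise ($\beta=1$), Laplace noise ($\beta=2$), and shifted gamma noise of any shape $\beta>0$.

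**Assumption 2′.** $\xi\sim N(0,\tau^2)$ with $\tau>0$.

The same computation shows that Gaussian noise satisfies (b) for every $\beta$.

**Theorem 1** *Under Assumptions 1 and 2 there is $c>0$ such that, for large $n$,*

$$\mathcal R_n(\mathcal F)\ge c\,n^{1/(2s+2\beta+1)}. \tag{3}$$

**Theorem 2** *Let Assumptions 1 and 2′ hold with $0<s<1$ and arbitrary $L,R,\tau>0$. There is $C<\infty$ such that, for large $n$,*

$$\mathcal R_n(\mathcal F)\ge\sqrt n\,\exp\!\big(-C(\log n)^{(1+s)/2}\big). \tag{4}$$

These are proved in Sections 6 and 7. We first show that both exponents are attainable.

## 4 Upper bound: adaptive control algorithm

Let $\mathcal G(\varepsilon)$ be the set of Borel functions with $|g|\le R$ and

$$\sup_yE\,(g(y+\xi)-g(y))^2\le\varepsilon^2 .$$

Put $\mathcal G=\mathcal G(\varepsilon_0)$, where $\varepsilon_0>0$ is chosen in Section 5 and depends only on $R$.

**Assumption 3.** $\mathcal F\subset\mathcal G$.

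For any $s,L,R$, this holds as soon as $E\xi^2$ is below a positive constant depending only on $s,L,R$. The noise level does not decrease with $n$.

### 4.1 Adaptive estimator

Let $Y$ have the standard Gaussian density $\varphi$, and let $Z=Y+\xi$. For this pair, $\mathbf E$ denotes expectation and $\|\cdot\|_q$ the $L^q$ norm. Conditional expectation given $Z$ is denoted by $\mathbf E_Z$, in the version $\mathbf E_zF(Y)=p*(F\varphi)(z)/p*\varphi(z)$.

For a probability measure $\nu$ on $[-R,R]$, with mean $\bar\nu$, put

$$\ell_m(y)=e^{my-m^2/2},\qquad \ell_{\nu,u}(y)=\int\ell_{u-x}(y)\,\nu(dx).$$

Let $P_{\nu,u}$ be the law of $(Y,Z)$ reweighted by $\ell_{\nu,u}(Y)$, with expectation $E_{\nu,u}$. It is the law of $(y_{t+1},z_{t+1})$ when $g(y_t)\sim\nu$ and $u_t=u$. Let $\Phi_g(\nu,u,z)$ be the law of $g(Y)$ given $Z=z$ under $P_{\nu,u}$. Each model $g$ defines a filter and a likelihood:

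$$\nu_0^g=\delta_{g(0)},\quad \nu_{t+1}^g=\Phi_g(\nu_t^g,u_t,z_{t+1}),\quad \Lambda_t(g)=\prod_{r<t}p*(\varphi\ell_{\nu_r^g,u_r})(z_{r+1}). \tag{5}$$

For two models, set $F_j=g^j-(g')^j$ and $c_j=7^j/\sqrt{j!}$, and define

$$\rho_u(g,g')=\sum_{j\ge1}c_j\sup_{|m-u|\le R}\|\mathbf E_ZF_j(m+Y)\|_2 . \tag{6}$$

Enumerate the pairs $(s',L')$ of positive rationals. For the $r$-th pair and each integer $l\ge1$, choose a smallest $e^{-l}$-net in $\mathcal F(s',L',R)\cap\mathcal G$ for the pseudometric $\sup_{|u|\le2l}\rho_u$. These nets are finite by Lemma 3 below. Spread the mass $2^{-r-l}$ uniformly over each net, and let $\Pi_0$ be the sum. The estimator at time $t$ is the probability distribution

$$\Pi_t(g)\ \propto\ \Pi_0(g)\,\Lambda_t(g)^{1/2}. \tag{7}$$

### 4.2 Control algorithm

For a known $g$, the Bellman recursion is $V_0=0$ and

$$Q_k(\nu,u)=\int(u-x)^2\nu(dx)+E_{\nu,u}V_{k-1}(\Phi_g(\nu,u,Z)),\qquad V_k(\nu)=\inf_uQ_k(\nu,u). \tag{8}$$

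We show below that for $g\in\mathcal G$ there is a unique minimizer $\pi_k^g(\nu)$. Put

$$\widehat u_t=\sum_g\Pi_t(g)\,\pi_{t+1}^g(\nu_t^g). \tag{9}$$

The strategy $U^0$ always applies $\widehat u_t$. The strategy $U^1$ replaces $\widehat u_t$, with probability $(t+1)^{-1/2}$, by an independent probe with density $e^{-|u|}/2$. Both use $p$ and $R$, and neither uses $s$, $L$ or $n$.

**Theorem 3** *Let Assumptions 1 and 3 hold, and let $\theta>0$.*

*(a) Under Assumption 2,* $\ \sup_{g\in\mathcal F}\mathcal R_n(g,U^0)\le C_\theta\,n^{1/(2s+2\beta+1)+\theta}$.

*(b) Under Assumption 2′,* $\ \sup_{g\in\mathcal F}\mathcal R_n(g,U^1)\le C_\theta\,n^{1/2+\theta}$.

*Consequently,*

$$\lim_{n\to\infty}\frac{\log\mathcal R_n(\mathcal F)}{\log n}=\begin{cases}\dfrac1{2s+2\beta+1}&\text{under Assumption 2, for all } s>0,\\[2mm] \dfrac12&\text{under Assumption 2}',\text{ for } 0<s<1.\end{cases} \tag{10}$$

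**Comments.** Under Assumption 2, the proof of Theorem 1 also shows that no choice of inputs allows $g$ to be estimated on $[0,1]$ with minimax squared error below $cn^{-2s/(2s+2\beta+1)}$. The regret per step is $n^{-2(s+\beta)/(2s+2\beta+1)+o(1)}$. So as $\beta$ grows, identification becomes harder while the price of not knowing $g$ falls.

Centered gamma laws of a fixed small variance converge in total variation to a Gaussian law as $\beta\to\infty$. Their exponents tend to $0$, while for $s<1$ the limit law has exponent $1/2$. Prediction is not the obstacle: in the Gaussian case, the cumulative squared Hellinger error in (19) below is $n^{o(1)}$.

The results determine exponents only, and for $\xi=0$, $s\le2$, the logarithmic factor in [8] is finer than our $n^\theta$. We do not determine the exponent without Assumption 3, or for Gaussian noise with $s\ge1$. No computational efficiency is claimed.

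## 5 Proof of Theorem 3

Call $u$ *moderate* if $|u|\le R+1$. Put

$$M=2R+1,\quad v(y)=e^{(M+1)|y|+(M+1)^2/2},\quad \bar v=\mathbf E_Zv(Y),\quad w(y)=e^{y^2/32}.$$

Then $|\ell_m|\le v$ for complex $|m|\le M+1$. For moderate $u$ we have $1/v\le\ell_{\nu,u}\le v$, and hence $1/\bar v\le\mathbf E_Z\ell_{\nu,u}\le\bar v$. By Jensen's inequality, all moments of $\bar v$ are bounded independently of $p$.

We compare measures by

$$d(\nu,\nu')=\sum_{j\ge1}c_j|\nu(x^j)-\nu'(x^j)|.$$

If $\psi$ is entire and $|\psi(\zeta)|\le Ae^{9|\zeta|^2}$, Cauchy's estimate bounds its $j$-th Taylor coefficient by $A(18e/j)^{j/2}\le Ac_j$. Hence

$$|\nu(\psi)-\nu'(\psi)|\le A\,d(\nu,\nu'). \tag{11}$$

We also need a second distance between models:

$$\sigma(g,g')=\sum_{j\ge1}c_j\sup_{m\in\mathbf C,\ |m|\le M+1}\mathbf E\big[\bar v^2\,|\mathbf E_Z(F_j\ell_m)|\big]. \tag{12}$$

The proof rests on two propositions. The first describes the ideal controller. In it, and in Lemmas 1 and 2, constants depend only on $R$.

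**Proposition 1** *There is $\varepsilon_0(R)>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\eta=\varepsilon^{1/16}$, $g,g'\in\mathcal G(\varepsilon)$ and $k,k'\ge1$.*

*(i) $Q_k(\nu,\cdot)$ has a unique minimizer $\pi_k^g(\nu)$. It is moderate, and $Q_k(\nu,u)-V_k(\nu)\asymp(u-\pi_k^g(\nu))^2$ for all $u\in\mathbf R$.*

*(ii) The map $\nu\mapsto\pi_k^g(\nu)-\bar\nu$ is bounded by $C\eta$ and is $C\eta$-Lipschitz for $d$.*

*(iii) $|\pi_k^g(\nu)-\pi_{k'}^{g'}(\nu)|\le C(\sigma(g,g')+2^{-\min(k,k')})$. If $|g|=|g'|\le a$ pointwise, then $|\pi_k^g(\nu)-\pi_k^{g'}(\nu)|\le C(a+\eta)\sigma(g,g')$.*

Telescoping (8) gives $J_n(g,U)=V_n(\nu_0^g)+\sum_{t<n}E[Q_{n-t}(\nu_t^g,u_t)-V_{n-t}(\nu_t^g)]$. Thus, for every strategy,

$$\mathcal R_n(g,U)\asymp\sum_{t<n}E_{g,U}\big(u_t-\pi_{n-t}^g(\nu_t^g)\big)^2. \tag{13}$$

The second proposition is the self-tuning property. Given $u_t=u$, a model $g$ and a law $\nu$ of $g(y_t)$ determine the law of $(z_{t+1},\,z_{t+2}-u_{t+1})$, whatever the rule for $u_{t+1}$. Let $H_u$ be the Hellinger distance between these laws for $(g,\nu)$ and $(g',\nu')$, that is, the $L^2$ distance between their root densities. Put $\bar H^2=\frac12\int H_u^2e^{-|u|}du$.

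We write $X\preceq H$ if for every $\theta\in(0,1)$ we have $X\le C_\theta H^{1-\theta}$, with $C_\theta$ depending only on $\theta,R,p$. This relation is transitive.

**Proposition 2** *Let $g,g'\in\mathcal G$. Under Assumption 2, $d(\nu,\nu')+\sigma(g,g')\preceq H_u$ for each moderate $u$. Under Assumption 2′, $d(\nu,\nu')+\sigma(g,g')\preceq\bar H$.*

We deduce the theorem from the propositions with the help of three lemmas.

**Lemma 1** *Let $u,u'$ be moderate and $\delta=d(\nu,\nu')+|u-u'|$. For bounded $F=F(Y,Z)$,*

$$|E_{\nu,u}[F|Z]-E_{\nu',u'}[F|Z]|\le\kappa[F]\,\delta,\qquad \kappa[F]=C\bar v^2\,\mathbf E_Z(|F|w)\,\mathbf E_Zw, \tag{14}$$

*and $\|\kappa[F]\|_4\le C\|F\|_{32}$. For $g\in\mathcal G(\varepsilon)$,*

$$d(\Phi_g(\nu,u,Z),\Phi_g(\nu',u',Z))\le\kappa_g(Z)\,\delta,\qquad\|\kappa_g\|_4\le C\eta. \tag{15}$$

*For every real $u$,*

$$\mathrm{KL}(P_{\nu,u}\|P_{\nu',u})\le C\,d(\nu,\nu')^2. \tag{16}$$

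**Proof:** Since $|\ell_m(y)|\le w(y)e^{17|m|^2/2}$, (11) and differentiation in $u$ give $|\ell-\ell'|\le Cw\delta$, where $\ell=\ell_{\nu,u}$ and $\ell'=\ell_{\nu',u'}$. The difference in (14) equals

$$\frac{\mathbf E_Z[F(\ell-\ell')]}{\mathbf E_Z\ell}-\frac{\mathbf E_Z[F\ell']\ \mathbf E_Z[\ell-\ell']}{\mathbf E_Z\ell'\ \mathbf E_Z\ell}.$$

As $v\le Cw$, this proves (14). Hölder's and Jensen's inequalities give
$$\|\kappa[F]\|_4\le C\|\bar v^2\|_{32}\|F\|_{32}\|w\|_{32/3}^2\le C\|F\|_{32}.$$

Put $D=|g(Y)-g(Z)|$. Then $D\le2R$ and $\|D\|_2\le\varepsilon$, so $\|D\|_{32}\le C\eta$. Applying (14) to $g(Y)^j-g(Z)^j$, which is bounded by $jR^{j-1}D$, and summing over $j$ gives (15).

In (16) we may translate to $u=0$. The divergence is then at most $\mathbf E[(\ell-\ell')^2/\ell']\le Cd(\nu,\nu')^2\,\mathbf E[w^2v]$. ∎

Note that $E_{\nu,u}\kappa_g^2\le\|v\|_2\|\kappa_g\|_4^2\le C\eta^2$ for moderate $u$. The class $\mathcal G$ is translation invariant. So, for $\varepsilon_0$ small and *every* real $u$,

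$$E_{\nu,u}\,d(\Phi_g(\nu,u,Z),\Phi_g(\nu',u,Z))^2\le\tfrac14d(\nu,\nu')^2. \tag{17}$$

**Lemma 2** *Let $g,g'\in\mathcal G$ and $d_t=d(\nu_t^g,\nu_t^{g'})$. For any strategy, let $\mathrm{KL}_n(g,g')$ be the divergence between the laws of the data up to time $n$. Then*

$$E_gd_{t+1}^2\le\tfrac12E_gd_t^2+2E_g\rho_{u_t}^2(g,g'),\qquad \mathrm{KL}_n(g,g')\le C\sum_{t<n}E_gd_t^2 .$$

**Proof:** We have $d(\Phi_g(\nu,u,Z),\Phi_{g'}(\nu,u,Z))=\sum_jc_j|E_{\nu,u}[F_j|Z]|$. Conditioning also on the mixing variable $x\sim\nu$ can only increase the $L^2(P_{\nu,u})$ norm of each term. So the norm of the sum is at most $\rho_u$. The first claim follows from this and (17) for $g'$. The second follows from (16) and the chain rule. ∎

We shall repeatedly use the following standard fact. Multiplication by a function whose derivatives of orders $0,\dots,\lceil\beta\rceil$ are bounded by $A$ has norm at most $CA$ on $H^{-\beta}$.

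**Lemma 3** *Under Assumption 2(b), for $F\in L^2(\mathbf R)$ and complex $|m|\le M+1$,*

$$\|\mathbf E_Z(F\ell_m)\|_2\le C\|F\|_{(-\beta)}. \tag{18}$$

*The net with indices $(s',L',l)$ has log-cardinality at most $Cl^Ce^{l/(s'+\beta)}$, with $C$ independent of $l$.*

**Proof:** Let $p_\iota$ be the conditional law of $\xi-\iota$ given $\iota$, and let $G_i=F\ell_m\chi_i\varphi$. Conditioning also on $\iota$ gives

$$\|\mathbf E_Z(F\ell_m\chi_i)\|_2^2\le E\int\frac{|p_\iota*G_i|^2}{p_\iota*\varphi}\,dz .$$

The numerator vanishes unless $|z-i|\le C$, and there the denominator is at least $e^{-i^2/2-C(1+|i|)}$. By Plancherel's identity and Assumption 2(b), the right side is at most

$$e^{i^2/2+C(1+|i|)}\|G_i\|_{(-\beta)}^2\le e^{-i^2/2+C'(1+|i|)}\|F\|_{(-\beta)}^2 .$$

Summing the square roots over $i$ proves (18).

Next let $T=4l+2R$. By (18) with $m=0$, translation invariance of the Sobolev norm, and the Gaussian tail bound,

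$$\sup_{|u|\le2l}\rho_u\le C\sum_{j\le T}c_j\sum_{|i|\le T+1}\|\chi_iF_j\|_{(-\beta)}+Ce^{-T}.$$

The function $\chi_ig^j$ has Hölder norm at most $C^j$. Expand it in a Fourier series on $[i-2,i+2]$. By Jackson's theorem the tail beyond index $K$ has $L^2$ norm at most $C^jK^{-s'}$. Its periodic $H^{-\beta}$ norm is therefore at most $C^jK^{-s'-\beta}$. For functions supported in $[i-1,i+1]$, the periodic norm is equivalent to $\|\cdot\|_{(-\beta)}$.

Round the remaining coefficients to precision $C^jK^{-s'-\beta-1}$. This divides the class into at most $\exp(CT^2K\log K)$ cells, each of diameter at most $CTK^{-s'-\beta}+Ce^{-T}$. For large $l$, take $K=\lceil(C'Te^l)^{1/(s'+\beta)}\rceil$. Smaller $l$ follow by monotonicity. ∎

We now prove the theorem. Fix $g\in\mathcal F$ and set

$$\mathcal K_n=\inf_{g'}\big\{\log(1/\Pi_0(g'))+\mathrm{KL}_{n+1}(g,g')\big\}.$$

Choose rationals $s'<s$ and $L'$ with $\mathcal F\subset\mathcal F(s',L',R)$. Take $l=\lceil\frac{s'+\beta}{2s'+2\beta+1}\log n\rceil$ and let $g'$ be the nearest net point. Under either strategy $P(|u_t|>2l)\le e^{-2l}$ for large $n$, so $E\rho_{u_t}^2\le Ce^{-2l}$. Taking $s'$ close to $s$, Lemmas 2 and 3 give

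$$\mathcal K_n\le C\big(l^Ce^{l/(s'+\beta)}+ne^{-2l}\big)\le C_\theta\,n^{1/(2s+2\beta+1)+\theta},$$

uniformly in $g$. For Gaussian noise $\beta$ is arbitrary, so $\mathcal K_n\le C_\theta n^\theta$.

We use the root-likelihood argument of Barron and Cover [1] and Zhang [17], two steps at a time. Let $W_t=\sum_{g'}\Pi_0(g')(\Lambda_t(g')/\Lambda_t(g))^{1/2}$. With $H_{u_t}$ computed for $(g,\nu_t^g)$ and $(g',\nu_t^{g'})$,

$$E_g[\,W_{t+2}/W_t\mid z_1,\dots,z_t,\ u_0,\dots,u_t]=1-\tfrac12\Pi_t(H_{u_t}^2).$$

By Jensen's inequality, $\frac12E\,\Pi_t(H_{u_t}^2)\le E\log W_t-E\log W_{t+2}$. Also $-\mathcal K_n\le E\log W_t\le0$ for $t\le n+1$. Hence

$$\sum_{t<n}E\,\Pi_t(H_{u_t}^2)\le4\mathcal K_n. \tag{19}$$

By Proposition 1, $\widehat u_t$ is moderate and

$$\big(\widehat u_t-\pi_{n-t}^g(\nu_t^g)\big)^2\le C\,\Pi_t\big[(d_t+\sigma)^2\big]+C\,4^{-\min(t+1,\,n-t)}.$$

For $U^0$, combining this with (13), Proposition 2, (19) and Hölder's inequality gives $\mathcal R_n\le C_\theta(1+n^\theta\mathcal K_n^{1-\theta})$. This proves (a).

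For $U^1$, the mean of $H_{u_t}^2$ over the choice of $u_t$ is at least $n^{-1/2}\bar H^2$, and the probes contribute at most $C\sqrt n$ to (13). Thus $\mathcal R_n\le C_\theta(\sqrt n+n^\theta(\sqrt n\,\mathcal K_n)^{1-\theta})$. This proves (b). ∎

### 5.1 Proof of Proposition 1

We use the classical representation of the value as a minimum of linear functions of $\nu$ (cf. [14]). Suppose that $\pi_1,\dots,\pi_k$ have been constructed. Consider the strategy which starts its filter at $\nu$ and applies $\pi_k,\dots,\pi_1$. Let $A_k(\nu,x)$ be its cost when the true initial value of $g(y)$ is $x$, with $A_0=0$. Telescoping (8) gives

$$V_k(\nu)=\nu(A_k(\nu,\cdot))\le\nu(A_k(\nu',\cdot))\quad\text{for all }\nu'. \tag{20}$$

So $V_k$ is concave. The number $V_k^\circ=V_k(\delta_x)$ does not depend on $x$, because $Q_k(\delta_x,u)$ depends only on $u-x$. By (20), $V_k\ge V_k^\circ$. Put $\bar A_k=A_k-V_k^\circ$.

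The induction hypothesis, trivial for $k=0$, is

$$|\partial_xA_k|\le2M+1,\qquad|\partial_xA_k(\nu,x)-\partial_xA_k(\nu',x)|\le d(\nu,\nu'). \tag{21}$$

It has two consequences. First, let $\nu,\nu'$ be carried by $[-a,a]$. By (20), $A_k(\nu,\cdot)-A_k(\nu',\cdot)$ has a nonpositive $\nu$-integral and a nonnegative $\nu'$-integral, so it vanishes somewhere in $[-a,a]$. Therefore

$$|A_k(\nu,x)-A_k(\nu',x)|\le2a\,d(\nu,\nu'),\qquad|x|\le a. \tag{22}$$

Second, let $\nu^{(r)}=r\nu+(1-r)\delta_x$. The concave function $r\mapsto V_k(\nu^{(r)})$ has the bounded supergradient $(\nu-\delta_x)(A_k(\nu^{(r)},\cdot))$. Integrating it gives

$$\bar A_k(\nu,x)=\int_0^1(\nu-\delta_x)\big(A_k(\nu^{(r)},\cdot)-A_k(\nu,\cdot)\big)\,dr. \tag{23}$$

The right side is linear in $A_k$, and its modulus is at most $2\sup|\partial_xA_k|\int|x'-x|\,\nu(dx')$. Take $x=g(Y)$, and for the measure take $\Phi_g(\nu,u,Z)$ with $u$ moderate. The last integral is then at most $D+\bar v\,\mathbf E_Z(Dv)$, whose $L^2$ norm is at most $C\eta$.

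**Parts (i) and (ii).** For moderate $u$ and complex $m$, define

$$B(\nu,u,m)=\mathbf E\big[\ell_m(Y)\,\bar A_k(\Phi_g(\nu,u,Z),g(Y))\big].$$

Since $\|\ell_m\|_2=e^{|m|^2/2}$, (23), (22) and (15) give

$$|B(\nu,u,m)|\le C\eta e^{|m|^2/2},\quad |B(\nu,u,m)-B(\nu',u',m)|\le C\eta e^{|m|^2/2}\big(d(\nu,\nu')+|u-u'|\big). \tag{24}$$

By Cauchy's estimate, the first two derivatives in $m$ satisfy the same bounds with $e^{|m|^2}$.

By (20), for moderate $u$,

$$Q_{k+1}(\nu,u)=V_k^\circ+\min_{u'\text{ moderate}}\int\big[(u-x)^2+B(\nu,u',u-x)\big]\nu(dx),$$

and the minimum is attained at $u'=u$. An increment of $Q_{k+1}(\nu,\cdot)$ is thus enclosed between the increments obtained by freezing $u'$ at the two endpoints. Hence

$$\partial_uQ_{k+1}=2(u-\bar\nu)+q(\nu,u),\qquad q(\nu,u)=\int\partial_mB(\nu,u,u-x)\,\nu(dx).$$

By (24) and (11), $q$ is bounded by $C\eta$ and is $C\eta$-Lipschitz in $(\nu,u)$. For small $\varepsilon_0$, the function $\partial_uQ_{k+1}$ therefore increases on the moderate interval with slopes in $[1,3]$. It has a unique zero $\pi=\bar\nu-q(\nu,\pi)/2$, which satisfies (ii). This also gives (i) for moderate $u$.

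For other $u$ we have $|u-\bar\nu|\ge1$. Since $0\le V_k-V_k^\circ\le C$, (24) gives

$$(u-\bar\nu)^2-C\eta\le Q_{k+1}(\nu,u)-Q_{k+1}(\nu,\pi)\le(u-\bar\nu)^2+C.$$

This completes (i). Finally, with $\pi=\pi_{k+1}(\nu)$,

$$A_{k+1}(\nu,x)=V_k^\circ+(\pi-x)^2+B(\nu,\pi,\pi-x). \tag{25}$$

Its $x$-derivative is bounded by $2M+C\eta$. As $d(\nu,\nu')\ge7|\bar\nu-\bar\nu'|$, this derivative is $(2/7+C\eta)$-Lipschitz in $\nu$. So (21) holds for $k+1$. None of the constants depends on $k$.

**Part (iii).** Use primes for the objects built from $(g',k')$. Let $\Delta_{k,k'}=\sup|\partial_xA_k-\partial_xA'_{k'}|$, and let $a\le R$ bound $|g|$ and $|g'|$. Fix $\nu$, a moderate $u$, and a complex $m$ with $|m|\le M+1$. Abbreviate $\Phi=\Phi_g(\nu,u,Z)$ and $\Phi'=\Phi_{g'}(\nu,u,Z)$. Then $B-B'=I_1+I_2+I_3$, where

$$\begin{aligned}I_1&=\mathbf E\,\ell_m\,(\bar A_k-\bar A'_{k'})(\Phi,g(Y)),\\ I_2&=\mathbf E\,\ell_m\,[A'_{k'}(\Phi,g(Y))-A'_{k'}(\Phi',g(Y))],\\ I_3&=\mathbf E\,\ell_m\,[A'_{k'}(\Phi',g(Y))-A'_{k'}(\Phi',g'(Y))].\end{aligned}$$

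The linearity of (23) gives $|I_1|\le C\eta\Delta_{k,k'}$. By (22) and (12), $|I_2|\le2a\,\mathbf E[\bar v\,d(\Phi,\Phi')]\le2a\sigma$.

In $I_3$, which vanishes for $k'=0$, expand $A'_{k'}(\Phi',x)$ in powers of $x$. The coefficients are functions of $Z$, and $|\pi^{g'}_{k'}(\Phi')|\le a+C\eta$. By (24) and (25), after removal of the monomial $x^2$ the $j$-th coefficient is at most $C(a+\eta)c_j$ for $j\ge1$. Conditioning on $Z$ gives $|I_3|\le C\sigma$. If $F_2=0$, it gives $|I_3|\le C(a+\eta)\sigma$.

Let $\sigma^*$ denote $\sigma$ or $(a+\eta)\sigma$ in these two cases. Cauchy's estimate gives $|\partial_m(B-B')|\le C(\eta\Delta_{k,k'}+\sigma^*)$ for $|m|\le M$. The same bound follows for $q-q'$, then for $\pi^g_{k+1}-\pi^{g'}_{k'+1}$, and then, by (25), for $\Delta_{k+1,k'+1}$. For small $\varepsilon_0$,

$$\Delta_{k+1,k'+1}\le\tfrac12\Delta_{k,k'}+C\sigma^* .$$

Since $\Delta_{k,k'}\le4M+2$ and $\Delta_{0,0}=0$, iteration proves (iii). ∎

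### 5.2 Proof of Proposition 2

Under Assumption 2(a),

$$|F(y)|\le Ce^{-y^2/4}\quad\Longrightarrow\quad\|F\|_{(-\beta)}\preceq\|p*F\|_{(0)}. \tag{26}$$

Indeed, if $\|p*F\|_{(0)}\le\delta$, truncate $F$ at $T=C\sqrt{\log(2+1/\delta)}$. This changes $F$ by $O(\delta)$ in $L^2$, and (a) applies.

**One measurement determines $\nu$.** Let $h(\nu,\nu')$ be the Hellinger distance between the laws of $Z$ under $P_{\nu,u}$ and $P_{\nu',u}$. It does not depend on $u$. We claim that $d\preceq h$.

Put $G=\varphi(\ell_{\nu,0}-\ell_{\nu',0})$. The densities are bounded by $1$, so $\|p*G\|_{(0)}\le2h$. Under Assumption 2, (26) gives $\|G\|_{(-\beta)}\preceq h$. All positive Sobolev norms of $G$ are bounded, so $\|G\|_{(0)}\preceq h$ by interpolation.

The Hermite polynomials satisfy $\int He_j\,G=(-1)^j(\nu-\nu')(x^j)$ and $|He_j(y)|\le(|y|+\sqrt j)^j$. Since $|G|\le Ce^{-y^2/4}$, Hölder's inequality yields

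$$c_j|(\nu-\nu')(x^j)|\le C_\theta^j\,\|G\|_{(0)}^{1-\theta}.$$

The left side is also at most $2(7R)^j/\sqrt{j!}$. The geometric mean of these bounds, with weights $1-\theta$ and $\theta$, is summable in $j$, which proves the claim. For Gaussian noise, apply this argument directly to $p*G$, with the Hermite polynomials for variance $1+\tau^2$.

**The second measurement.** Put $N_u(F)=\|E_{\nu,u}[F(Y)|Z]\|_{L^2(P_{\nu,u})}$. We have $h(\nu,\nu')\le H_u$. The triangle inequality for root densities then gives

$$E_{\nu,u}\,h\big(\Phi_g(\nu,u,Z),\Phi_{g'}(\nu',u,Z)\big)^2\le4H_u^2 .$$

Apply $d\preceq h$ and Jensen's inequality, and use (17) to replace $\nu'$ by $\nu$. Uniformly in $j$ and $u\in\mathbf R$, we get

$$d(\nu,\nu')\preceq H_u,\qquad c_jN_u(F_j)\preceq H_u. \tag{27}$$

Under Assumption 2, let $N=N_u$ for the given moderate $u$. Under Assumption 2′, let $N^2=\frac12\int N_u^2e^{-|u|}du$; then (27) holds with $N$ and $\bar H$.

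It remains to prove that, for $|F|\le1$ and complex $|m|\le M+1$,

$$\mathbf E\,|\mathbf E_Z(F\ell_m)|=\int|p*(F\varphi\ell_m)|\,dz\preceq N(F). \tag{28}$$

Indeed, the weight $\bar v^2$ can then be inserted by Hölder's inequality. Taking $F=F_j/(2R^j)$ bounds the $j$-th term of (12) by $C_\theta(2c_jR^j)^\theta(c_jN(F_j))^{1-\theta}$. Summing over $j$ and using (27) gives the proposition.

**Proof of (28) under Assumption 2.** Let $f=\varphi\ell_{\nu,u}$. Since $p*f\le1$, we have $\|p*(Ff)\|_{(0)}\le N(F)$, and (26) gives $\|Ff\|_{(-\beta)}\preceq N(F)$.

Multiply by $\ell_m/\ell_{\nu,u}$, cut off smoothly at $T=C\sqrt{\log(2+1/N(F))}$. The required derivatives of this multiplier are at most $Ce^{CT}$. The discarded tail of $F\varphi\ell_m$ is $O(N(F))$ in $L^2$. So $\|F\varphi\ell_m\|_{(-\beta)}\preceq N(F)$.

Assumption 2(b) implies $|\hat p(\omega)|\le C(1+|\omega|)^{-\beta}$, whence $\|p*(F\varphi\ell_m)\|_{(0)}\preceq N(F)$. This function is dominated by $p*(\varphi v)$, which has moments of all orders. Splitting its integral at $|z|=N(F)^{-\theta}$ turns the $L^2$ bound into (28).

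**Proof of (28) under Assumption 2′.** Write $p$ also for the Gaussian density, and put

$$\Psi_z(m)=\int F(z+y)\varphi(y-m)p(y)\,dy,\qquad \gamma_z=\int e^{-|u|}|\Psi_z*\nu(u)|\,du.$$

Then $p*(F\varphi\ell_m)(z)=\Psi_z(m-z)$ and $p*(F\varphi\ell_{\nu,u})(z)=\Psi_z*\nu(u-z)$. It follows that $\int e^{-|z|}\gamma_z\,dz\le2N(F)$. We show that

$$|\Psi_z(m)|\preceq\gamma_z\qquad\text{uniformly in }z\text{ and }|\operatorname{Im}m|\le M+1. \tag{29}$$

The argument is the classical division by a Fourier transform of exponential type. We may assume $\gamma_z\le e^{-T^2}$ with $T\ge1$. Since $|\Psi_z*\nu(u)|\le Ce^{-cu^2}$, splitting the Fourier integral at $|u|=CT$ gives

$$|\hat\Psi_z(\zeta)\hat\nu(\zeta)|\le Ce^{-T^2+C\theta T^2+CT},\qquad|\operatorname{Im}\zeta|\le\theta T.$$

The function $\log|\hat\nu|$ is subharmonic, vanishes at $0$, and is at most $3RT$ on the disc $|\zeta|\le3T$. The area integral of its negative part over this disc is therefore at most $27\pi RT^3$. For real $|\omega|\le2T$, the submean inequality on the disc of radius $\theta T$ about $\omega$ gives

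$$\log|\hat\Psi_z(\omega)|\le-T^2+C\theta T^2+CT+27RT/\theta^2 .$$

For $|\omega|>2T$ use $|\hat\Psi_z(\omega)|\le e^{-\omega^2/2}$. Fourier inversion proves (29).

For $|m|\le M+1$ we also have $|\Psi_z(m-z)|\le Ce^{-cz^2}$. A geometric mean with (29) gives $|\Psi_z(m-z)|\le C_\theta\gamma_z^{1-\theta}e^{-c_\theta z^2}$. Integrating in $z$ and using Hölder's inequality proves (28). ∎

## 6 Proof of Theorem 1

Start with a nonzero smooth function supported in $(0,1)$ and bounded by $1$. Apply the map $\phi\mapsto\phi(2\,\cdot)-\phi(2\cdot-1)$ to it $\lceil\beta\rceil$ times, and call the result $\phi$. The two pieces have disjoint supports at each step. Hence *every odd power* of $\phi$ has $\lceil\beta\rceil$ vanishing moments.

For a small $c_0>0$, put

$$N=\lceil n^{1/(2s+2\beta+1)}\rceil,\quad a=c_0N^{-s},\quad\delta=aN^{-\beta},\quad g_\vartheta(y)=a\sum_{i=0}^{N-1}\vartheta_i\,\phi(Ny-i).$$

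By the Varshamov–Gilbert bound [15], there is $\Theta\subset\{\pm1\}^N$ with $|\Theta|\ge2^{N/8}$ and pairwise Hamming distances at least $N/8$. All the $g_\vartheta$ belong to $\mathcal F\cap\mathcal G(2a)$ and have the same modulus. So Proposition 1 applies for large $n$, with $\eta\to0$.

For two distinct members of this family, $F_j=0$ for even $j$, and

$$\|F_j\|_{(-\beta)}\le Ca^jN^{-\beta},\qquad\|F_1\|_{(-\beta)}\ge c\delta. \tag{30}$$

For the first bound, note that $F_j$ is the $\lceil\beta\rceil$-th derivative of a function supported in $[0,1]$ and bounded by $2a^jN^{-\lceil\beta\rceil}$, and interpolate with the $L^2$ bound. The second follows from $ca^2\le\|F_1\|_{(0)}^2\le\|F_1\|_{(-\beta)}\|F_1\|_{(\beta)}$ and $\|F_1\|_{(\beta)}\le CaN^\beta$.

By (18) and (30), $\sigma\le C\delta$ and $\rho_u\le C\delta$ for all real $u$. Since $d_0=0$, Lemma 2 gives, for any strategy,

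$$Ed_t^2\le C\delta^2,\qquad \mathrm{KL}_n\le Cn\delta^2\le Cc_0^2N. \tag{31}$$

Let $\vartheta$ be uniform on $\Theta$. By Fano's inequality, any estimator of $\vartheta$ errs with probability at least $1-(\max\mathrm{KL}_n+\log2)/\log|\Theta|$. This is at least $1/2$ for small $c_0$ and large $n$.

We now turn a controller into an estimator. Fix a reference member $g_*$ of the family and a time $1\le t<n$. Condition on the randomization and on the data before $z_t$, and suppose that $u_{t-1}$ is moderate. Quantities at time $t$ are then functions of $z_t$. Put

$$f=\varphi\,\ell_{\nu_{t-1}^{g_*},\,u_{t-1}},\qquad S_\vartheta=\frac{p*((g_\vartheta-g_*)f)}{p*f},\qquad\|\psi\|_*^2=\int\psi^2\,(p*f)^2\,dz.$$

These objects are known to the controller. We have $f^2\le C\varphi\ell_{\nu,u_{t-1}}$ for every $\nu$, and $(p*f)^2\le p*(f^2)$. So $\|\psi\|_*^2$ is at most $C$ times the conditional mean of $\psi(z_t)^2$ under any $g_\vartheta$.

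The derivatives of $1/f$ are bounded on $[-1,2]$. Hence Assumption 2(a) and (30) give

$$\|S_\vartheta-S_{\vartheta'}\|_*=\|p*(F_1f)\|_{(0)}\ge c\delta,\qquad\vartheta\ne\vartheta'. \tag{32}$$

By Proposition 1(ii), the second part of (iii), and (15),

$$\big|\pi_{n-t}^{g_\vartheta}(\nu_t^{g_\vartheta})-\pi_{n-t}^{g_*}(\nu_t^{g_*})-S_\vartheta(z_t)\big|\le C\eta\,d_t+C(a+\eta)\sigma+\kappa_{g_\vartheta}(z_t)\,d_{t-1},$$

where $d_t$ and $\sigma$ refer to the pair $(g_\vartheta,g_*)$. By (31), the mean square of the right side on the event that $u_{t-1}$ is moderate is $o(\delta^2)$, uniformly in $t$ and in the strategy.

Let $\widehat\vartheta$ minimize $\|u_t-\pi_{n-t}^{g_*}(\nu_t^{g_*})-S_\vartheta\|_*$ over $\Theta$, and define it arbitrarily if $u_{t-1}$ is not moderate. Let $r_t$ be the average over $\vartheta$ of the $t$-th term in (13). The probability that $u_{t-1}$ is not moderate is at most $4r_{t-1}$. By (32) and Fano's bound,

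$$r_t+o(\delta^2)\ge c\delta^2\big(\tfrac12-4r_{t-1}\big).$$

Thus $r_t+r_{t-1}\ge c'\delta^2$ for large $n$. Summing over $t$ and using (13) gives $\mathcal R_n(\mathcal F)\ge cn\delta^2$, which is (3). ∎

## 7 Proof of Theorem 2

We construct two plants which are almost indistinguishable under zero control, but which reward small controls of opposite signs. Once they are constructed, the testing argument follows the pattern known for linear systems [3], [13].

**The two plants.** With $C_0$ large and $c_0$ small, put

$$\omega=C_0\sqrt{\log n},\qquad a=c_0\omega^{-s},\qquad\gamma=n^{-1/4}/\log n .$$

Let $\nu_*$ have density proportional to $e^{x^2/2}$ on $[-a,a]$. Then

$$\ell_*(y):=\ell_{\nu_*,0}(y)=c(a)\,\frac{\sinh ay}{ay},\qquad c(a)\to1 .$$

Let $g_0$ be even and $\pi/\omega$-periodic, and for $0\le y\le\pi/(2\omega)$ let $g_0(y)$ be the quantile of $\nu_*$ of order $2\omega y/\pi$. Over one period, the values of $g_0$ are distributed according to $\nu_*$. Define

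$$g_1(y)=\frac{g_0(y)\sin\omega y}{\ell_*(y)},\qquad g_\pm=g_0\pm\gamma g_1 .$$

We have $\ell_*\ge1/2$ and $|\ell_*'/\ell_*|\le a$. So these functions are bounded by $Ca$ and are $Ca\omega$-Lipschitz. Their $s$-Hölder constants are at most $Ca\omega^s=Cc_0$, and therefore $g_\pm\in\mathcal F$.

**The filters.** Under any $P_{\nu,u}$, the law of $Y$ given $Z$ is a mixture of Gaussian laws of variance $\tau^2/(1+\tau^2)$. Wrap these laws modulo $2\pi/\omega$ and expand in a Fourier series. For large $C_0$, every $2\pi/\omega$-periodic $G$ with mean $\langle G\rangle$ then satisfies

$$|E_{\nu,u}[G(Y)|Z]-\langle G\rangle|\le n^{-1}\sup|G|. \tag{33}$$

Hence

$$E_{\nu,u}[g_\pm^j|Z]=\nu_*(x^j)\pm j\gamma\,E_{\nu,u}[g_0^{j-1}g_1|Z]+O(j^2\gamma^2).$$

At $(\nu,u)=(\nu_*,0)$ the factor $\ell_*$ cancels:

$$E_{\nu_*,0}[g_0^{j-1}g_1|Z]=\frac{\mathbf E_Z[g_0^j(Y)\sin\omega Y]}{\mathbf E_Z\ell_*}=O(1/n).$$

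Here we used (33) and the fact that $g_0^j(y)\sin\omega y$ changes sign under a shift by $\pi/\omega$. For general $(\nu,u)$, the $L^2(P_{\nu,u})$ norm of this conditional expectation is at most $C(d(\nu,\nu_*)+|u|+1/n)$. This follows from (14) for moderate $u$, and is trivial otherwise.

Fix any strategy; we may assume that its cost is finite. Under $g_\pm$, write $\nu_t=\nu_t^{g_\pm}$ and $d_t=d(\nu_t,\nu_*)$. The preceding estimates give

$$d_0\le Ca,\qquad d_t\le C\gamma\ \ (t\ge1),\qquad Ed_t^2\le C\gamma^2(Eu_{t-1}^2+\gamma^2)\ \ (t\ge2). \tag{34}$$

**The cost.** Define

$$\mu=\partial_uE_{\nu_*,u}[g_0g_1]\big|_{u=0},\qquad\Gamma(\nu,u)=E_{\nu,u}[\pm2\gamma g_0g_1+\gamma^2g_1^2].$$

Then $|\mu|\le C$. By (16) and Pinsker's inequality, $|\Gamma(\nu,u)-\Gamma(\nu_*,u)|\le C\gamma\,d(\nu,\nu_*)$. Since $\varphi'$ and $\varphi''$ are integrable, for all real $u$,

$$\Gamma(\nu_*,u)=\Gamma(\nu_*,0)\pm2\gamma\mu u+O(\gamma u^2+\gamma^2|u|).$$

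By (33), for $t\ge1$,

$$E(u_t-g_\pm(y_t))^2=Eu_t^2-2Eu_t\bar\nu_t+\nu_*(x^2)+E\,\Gamma(\nu_{t-1},u_{t-1})+O(1/n).$$

Use $2|u_t\bar\nu_t|\le\gamma u_t^2+d_t^2/\gamma$ and $2\gamma d_{t-1}\le\gamma^3+d_{t-1}^2/\gamma$, together with (34). For $t\ge3$ the cost of step $t$ equals

$$K_\pm+Eu_t^2\pm2\gamma\mu\,Eu_{t-1}+O\big(\gamma E(u_t^2+u_{t-1}^2+u_{t-2}^2)+\gamma^3\big),$$

where $K_\pm=\nu_*(x^2)+\Gamma(\nu_*,0)$ does not depend on the strategy. For $t\le2$ the cost lies between $\frac34Eu_t^2-C$ and $2Eu_t^2+C$.

Put $X_\pm=\sum_{t<n}E_{g_\pm}(u_t\pm\gamma\mu)^2$. Summing over $t$ gives

$$\tfrac12X_\pm-Cn\gamma^3\le J_n(g_\pm,U)-n(K_\pm-\gamma^2\mu^2)\le3X_\pm+Cn\gamma^3 .$$

The constant control $\mp\gamma\mu$ has $X_\pm=0$. Comparing with it, we obtain

$$\mathcal R_n(g_\pm,U)\ge\tfrac12X_\pm-Cn\gamma^3. \tag{35}$$

**Testing.** We show below that $\mu\ne0$. Suppose that both $X_\pm\le n\gamma^2\mu^2/4$. Consider the reference experiment with the same strategy in which the $z_{t+1}-u_t$ are independent with density $p*(\varphi\ell_*)$. By (16) and (34), the divergence of the data under $g_\pm$ from this experiment is at most

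$$C\sum_{t<n}Ed_t^2\le C(a^2+\gamma^2X_\pm+n\gamma^4)\to0 .$$

So the total variation distance between the data laws under $g_+$ and $g_-$ tends to zero. But by Markov's inequality, the event $\{\mu\sum_{t<n}u_t\ge0\}$ has probability at most $1/4$ under $g_+$ and at least $3/4$ under $g_-$. This contradiction and (35) give

$$\mathcal R_n(\mathcal F)\ge\tfrac18n\gamma^2\mu^2-Cn\gamma^3. \tag{36}$$

**The size of $\mu$.** Let $G(y)=g_0^2(y)\sin\omega y$. Then

$$\mu=-\int g_0g_1\,(\varphi\ell_*)'\,dy=\mathbf E\Big[G(Y)\Big(Y-\frac{\ell_*'(Y)}{\ell_*(Y)}\Big)\Big].$$

The function $G$ has an absolutely convergent expansion $\sum_{j\text{ odd}}G_j\sin j\omega y$. Its coefficients satisfy $|G_j|\le2a^2$ and $G_1=2\langle g_0^2\sin^2\omega y\rangle\ge ca^2$. Also $\mathbf E[Y\sin\lambda Y]=\lambda e^{-\lambda^2/2}$.

Put $b=\pi/a$. The zeros of $\ell_*$ are $\pm ib,\pm2ib,\dots$, and

$$\frac{\ell_*'(y)}{\ell_*(y)}=\sum_{l\ge1}\frac{2y}{y^2+l^2b^2}=2\int_0^\infty\frac{\sin ty}{e^{bt}-1}\,dt.$$

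Therefore

$$I(\lambda):=\mathbf E\Big[\frac{\ell_*'(Y)}{\ell_*(Y)}\sin\lambda Y\Big]=\int_0^\infty e^{-(\lambda-t)^2/2-bt}\,\frac{1-e^{-2\lambda t}}{1-e^{-bt}}\,dt.$$

For $\lambda\ge b$ the last fraction lies in $[1,2\lambda/b]$. Completing the square gives

$$e^{b^2/2-b\lambda}\le I(\lambda)\le(6\lambda/b)\,e^{b^2/2-b\lambda}.$$

Since $s<1$, we have $b=\pi\omega^s/c_0=o(\omega)$. Thus both $\sum_{j\ge3}I(j\omega)$ and $\sum_{j\ge1}j\omega e^{-j^2\omega^2/2}$ are $o(I(\omega))$, and

$$|\mu|\ge ca^2e^{-b\omega}\ge\exp\!\big(-C(\log n)^{(1+s)/2}\big).$$

In particular $\gamma=o(\mu^2)$, and (36) yields (4). ∎
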